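\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}_\lambda}
\newcommand{\hy}{\hat{\mathbf{y}}_\lambda}
\newcommand{\ha}{\hat{\alpha}_\lambda}
\newcommand{\M}{{\mathcal{M}^*}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{The $\alpha$-Modification of Penalized Estimators via Comparison Along a Ray}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shrinkage in a penalized estimate can be offset by multiplying the estimate by a scalar fitted by least squares. Holter and Stallrich proved that this scalar is at least one for every convex penalty minimized at the origin. Their argument uses the Karush--Kuhn--Tucker conditions, a generalized inverse, and the subgradient inequality. We replace all three by one comparison: if the scalar were less than one, pulling the estimate toward the origin would lower the loss without raising the penalty. The proof applies unchanged to local minimizers and to non-convex penalties such as SCAD and MCP. Working along the same ray, we also obtain short proofs of their two theorems on the rescaled Lasso.
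\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Intro}

Regression with many candidate predictors is commonly stabilized by a penalty, at the price of estimates that are too close to zero. An inexpensive remedy is to keep the direction of the estimate and refit its length. Holter and Stallrich \cite{HS} call this the $\alpha$-modification and connect it to cross validation based on squared correlation. For the remedy to counteract shrinkage, refitting must never shorten the estimate.

The setting is the linear model
\begin{equation}
\y_{n\times1}=\X_{n\times p}\bb^*_{p\times1}+\boldsymbol{\epsilon}_{n\times1}\ ,
\label{eq:Model}
\end{equation}
with loss $L(\bb)=(2n)^{-1}\|\y-\X\bb\|_2^2$. A penalized estimate $\hb$ minimizes $L(\bb)+P_\lambda(\bb)$, the minimum being finite, and has fitted values $\hy=\X\hb$. Its $\alpha$-modification is $\ha\hb$, where
\begin{equation}
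\ha=\argmin_{t\in\mathbb{R}}L(t\hb)=\frac{\hy^T\y}{\|\hy\|_2^2}\ .
\label{eq:Alpha}
\end{equation}
As in \cite{HS}, this is defined only when $\hy\neq\mathbf{0}$. The main general guarantee of \cite{HS}, their Theorem~1, is that $\ha\geq1$ whenever $P_\lambda$ is a nonnegative combination of convex functions minimized at $\mathbf{0}$.

Here we prove that theorem directly from the two definitions. For an illustration, take one predictor whose ordinary least squares (OLS) coefficient is $3$. An estimate of $2$ has $\ha=3/2$, and an estimate of $4$ would have $\ha=3/4$. But no penalty that grows away from zero can return $4$, because $3$ fits better and costs no more. The general case is no harder, since the multiples of $\hb$ form a regression on the single predictor $\hy$.

Section~\ref{sec:Background} describes the penalties covered and the earlier proofs. Section~\ref{sec:Methodology} explains the comparison and states the main theorem. Section~\ref{sec:Lasso} turns to Theorems~4 and~5 of \cite{HS}, which concern the Lasso and have the longest proofs in that paper. Section~\ref{sec:Discussion} concludes. Complete proofs follow in the Supplementary Materials, and none of them uses a result of \cite{HS}.

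\section{Background}
\label{sec:Background}

\subsection{Classes of Penalties}

Call a penalty \emph{radially nondecreasing} if
\begin{equation}
P_\lambda(t\bb)\leq P_\lambda(\bb)\qquad\text{for all }\bb\text{ and all }0<t<1\ .
\label{eq:Radial}
\end{equation}
Convex penalties minimized at the origin have this property, among them the Lasso penalty $\lambda\|\bb\|_1$ \cite{Lasso} and the Ridge, Elastic Net, and Group Lasso penalties. So does every sum of nondecreasing functions of the $|\beta_j|$. This second class contains all bridge penalties, the best subset penalty, the Smoothly Clipped Absolute Deviation (SCAD) penalty \cite{SCAD}, and the Minimax Concave Penalty (MCP) \cite{MCP}. The last two are studied by simulation in \cite[Section~B.3]{HS}, where it is noted that the guarantee on $\ha$ is not available for them.

\subsection{Existing Proofs}

For the Lasso, the inequality follows from the identity $\hy^T(\y-\hy)=n\lambda\|\hb\|_1$, which goes back at least to Osborne, Presnell and Turlach \cite{OPT}. Hagiwara \cite{Hagiwara} proposed rescaling the Lasso by a stabilized version of \eqref{eq:Alpha}. He derived the identity from the closed form of the solution on its active set and concluded that his factor is at least one.

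For general convex penalties, the proof in \cite{HS} has three steps. The Karush--Kuhn--Tucker (KKT) conditions show that $\mathbf{g}=n^{-1}\X^T(\y-\hy)$ is a subgradient of $P_\lambda$ at $\hb$. A generalized inverse of $\X^T\X$ is then used to express $\ha$ through $\mathbf{g}^T\hb$. Finally, the subgradient inequality gives $\mathbf{g}^T\hb\geq0$. The middle step can be shortened by a calculation that is standard for convex penalties (see, e.g., \cite{BLT}):
\begin{equation}
n^{-1}\hy^T(\y-\hy)=\mathbf{g}^T\hb\geq P_\lambda(\hb)-P_\lambda(\mathbf{0})\geq0\ .
\label{eq:Old}
\end{equation}
This is the shortest earlier route that we know. It still rests on the first step, which is an optimality theorem for nonsmooth convex functions and needs either the subdifferential sum rule or a limit of difference quotients. The first inequality in \eqref{eq:Old} can also fail without convexity.

Our argument has precedents of its own. Comparing the objective at a minimizer with its value at a competitor is the device behind the familiar ``basic inequality'' \cite{BvdG}. In one dimension, the fact that a nondecreasing, possibly non-convex penalty produces a shrinkage rule is classical; see Antoniadis and Fan \cite{AF}. What we add is the observation that the theorem of \cite{HS} is this one-dimensional fact, whatever the design and whether or not the penalty is separable.

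\section{Methodology}
\label{sec:Methodology}

\subsection{Why Compare Along a Ray?}

The KKT conditions record that $\hb$ cannot be improved in any direction. The factor $\ha$ involves only one direction, so it suffices to know that $\hb$ is no worse than its own multiples $t\hb$. Along these, the loss is a parabola with vertex at $t=\ha$. If the vertex lay to the left of $t=1$, decreasing $t$ would improve the loss, and by \eqref{eq:Radial} it would not increase the penalty.

\begin{theorem}
\label{thm:Main}
Let $P_\lambda=\sum_\ell\lambda_\ell g_\ell$ be a finite sum with each $\lambda_\ell\geq0$ and each $g_\ell$ convex and minimized at $\mathbf{0}$. More generally, let $P_\lambda$ be any penalty satisfying \eqref{eq:Radial}. Then every global or local minimizer $\hb$ of $L+P_\lambda$ with $\hy\neq\mathbf{0}$ has $\ha\geq1$.
\end{theorem}

\noindent The convex case is Theorem~1 of \cite{HS}. That statement is phrased for $\hb\neq\mathbf{0}$, with $\hy\neq\mathbf{0}$ already required by the definition of $\ha$, so no case is lost. Nothing is assumed about $\y$, the rank or scaling of $\X$, or uniqueness of the minimizer.

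\subsection{Coordinatewise Minimizers}

Non-convex penalties are often fitted by coordinate descent, whose fixed points are optimal in each coordinate separately. Theorem~\ref{thm:Main} reaches these estimates as well.

\begin{corollary}
\label{cor:Coord}
Split $\bb$ into blocks $\bb_j$, and let $P_\lambda(\bb)=\sum_jP_{\lambda,j}(\bb_j)$ with each $P_{\lambda,j}$ radially nondecreasing. Suppose each block of $\hb$ is a local minimizer of the objective when the other blocks are held fixed. If $\hy\neq\mathbf{0}$, then $\ha\geq1$.
\end{corollary}

\noindent Thus the $\alpha$-modification never shortens a SCAD or MCP estimate that is a global, local, or coordinatewise minimizer.

\section{The $\alpha$-Modified Lasso}
\label{sec:Lasso}

Now let $P_\lambda(\bb)=\lambda\|\bb\|_1$ and, following \cite{HS}, scale the columns of $\X$ to have squared norm $n$. The penalty is linear along the ray, so the whole objective is a parabola there. Locating its vertex recovers the identity of \cite{OPT,Hagiwara}.

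\begin{lemma}
\label{lem:Lasso}
Every Lasso estimate with $\hy\neq\mathbf{0}$ satisfies
\begin{equation}
\ha\hb-\hb=n\lambda\,\frac{\|\hb\|_1}{\|\X\hb\|_2^2}\,\hb\ .
\label{eq:Correction}
\end{equation}
\end{lemma}

Consider first an orthogonal design, $\X^T\X=n\mathbf{I}_p$. Then $\hat{\bb}_{OLS}=\bb^*+n^{-1}\X^T\boldsymbol{\epsilon}$ and the Lasso is soft thresholding \cite{Lasso}: $\hat\beta_{\lambda,k}=\mathrm{sign}(\hat\beta_{OLS,k})\,d_k$, where $d_k=\max(|\hat\beta_{OLS,k}|-\lambda,0)$. The next result is Theorem~4 of \cite{HS}.

\begin{theorem}
\label{thm:Orth}
Let $\X$ be orthogonal and fix a predictor $j$. Put $u=\sum_{k\neq j}d_k$ and $v=\sum_{k\neq j}d_k^2$, and assume $v>0$. Then
\begin{equation}
|\ha\hat\beta_{\lambda,j}-\hat\beta_{OLS,j}|\leq\lambda\max\left(1,\frac{\sqrt{u^2v+v^2}-v}{2v}\right).
\label{eq:Orth}
\end{equation}
The left side tends to $0$ as $|\beta_j^*|\to\infty$ with $\lambda$, $\boldsymbol{\epsilon}$, and the other coefficients fixed.
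\end{theorem}

\noindent The original proof finds the critical points of a rational function and examines its second derivative. Ours completes a square.

For a general design, let $\M$ be the support of $\bb^*$ and $\mathbf{s}$ the vector of signs of its nonzero entries. Assume that the corresponding columns $\X_\M$ are linearly independent, so that we may define
\[
\hat{\bb}^{\M}_{OLS}=(\X_\M^T\X_\M)^{-1}\X_\M^T\y\ ,\qquad
\tilde{\mathbf{s}}=(\X_\M^T\X_\M)^{-1}\mathbf{s}\ .
\]
The following is Theorem~5 of \cite{HS}, with the sign of the limit retained.

\begin{theorem}
\label{thm:General}
Fix $\lambda>0$, $\boldsymbol{\epsilon}$, $\mathbf{s}$, an index $j\in\M$, and all $\beta^*_k$ with $k\neq j$. Let $|\beta_j^*|\to\infty$ through values at which $\hb$ has the same sign vector as $\bb^*$. Then
\[
\ha\hat\beta_{\lambda,j}-\hat\beta^{\M}_{OLS,j}\longrightarrow G_j=\lambda(s_j-n\tilde s_j)\ .
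\]
Furthermore, $|G_j|<|\hat\beta_{\lambda,j}-\hat\beta^{\M}_{OLS,j}|$ exactly when $\tilde s_j\neq0$ and $|1-s_j/(n\tilde s_j)|<1$.
\end{theorem}

\noindent The original proof expands the numerator and denominator of $\ha$ as polynomials in the OLS estimate. We use instead that the right side of \eqref{eq:Correction} depends only on the direction of $\hb$, and that this direction converges to a coordinate axis.

\section{Discussion}
\label{sec:Discussion}

The inequality $\ha\geq1$ needs only two facts: the loss increases to the right of its vertex on the ray through $\hb$, and the penalty does not increase toward the origin. No derivative, subgradient, or matrix inverse enters the proof, and convexity serves only as one way to check the second fact. The same ray supplies the formula behind both Lasso theorems.

We have not revisited Theorems~2 and~3 of \cite{HS}, on consistency and expected prediction error, whose proofs are already direct calculations. We also caution, as \cite{HS} do, that lengthening an estimate need not reduce its bias. For SCAD and MCP, our results settle the direction of the adjustment but not whether it improves prediction or support recovery.

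\section*{Supplementary Materials}

The proofs appear in the order of the statements. The first is the entire proof of the main theorem and is independent of the rest.

\section*{A. Proofs of the Theoretical Results}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
In the convex case \eqref{eq:Radial} holds, because $g_\ell(t\bb)\leq tg_\ell(\bb)+(1-t)g_\ell(\mathbf{0})\leq g_\ell(\bb)$ for $0<t<1$.

By \eqref{eq:Alpha}, $t\mapsto L(t\hb)$ is an upward parabola with vertex at $\ha$. If $\ha<1$, then every $t$ with $\max(\ha,0)<t<1$ satisfies
\[
L(t\hb)<L(\hb)\qquad\text{and}\qquad P_\lambda(t\hb)\leq P_\lambda(\hb)\ ,
\]
so $\hb$ is not even a local minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Coord}]
Let $\mathbf{r}=\y-\hy$, let $\X_j$ hold the columns of block $j$, and put $\mathbf{f}_j=\X_j\hat{\bb}_{\lambda,j}$. With the other blocks fixed, block $j$ is a local minimizer for the problem with design $\X_j$, response $\mathbf{f}_j+\mathbf{r}$, and penalty $P_{\lambda,j}$. If $\mathbf{f}_j\neq\mathbf{0}$, Theorem~\ref{thm:Main} gives $\mathbf{f}_j^T(\mathbf{f}_j+\mathbf{r})\geq\|\mathbf{f}_j\|_2^2$. Hence $\mathbf{f}_j^T\mathbf{r}\geq0$ for every $j$. Summing gives $\hy^T(\y-\hy)\geq0$, which is $\ha\geq1$.
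\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lasso}]
For $t>0$, the objective at $t\hb$ equals a constant plus
\[
\frac{\|\hy\|_2^2}{2n}(t-\ha)^2+\lambda t\|\hb\|_1\ .
\]
This parabola has its vertex at $\ha-n\lambda\|\hb\|_1/\|\hy\|_2^2$ and is minimized over $t>0$ at $t=1$. Hence $\ha-1=n\lambda\|\hb\|_1/\|\hy\|_2^2$, and multiplying by $\hb$ gives \eqref{eq:Correction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Orth}]
Write $d=d_j$. If $d=0$, the left side of \eqref{eq:Orth} is $|\hat\beta_{OLS,j}|\leq\lambda$. Otherwise $\hat\beta_{\lambda,j}=\pm d$ and $\hat\beta_{OLS,j}=\pm(d+\lambda)$ with the same sign. Since $\|\hb\|_1=d+u$ and $\|\X\hb\|_2^2=n(d^2+v)$, Lemma~\ref{lem:Lasso} gives
\[
\ha\hat\beta_{\lambda,j}-\hat\beta_{OLS,j}=\pm\lambda R\ ,\qquad
R=\frac{d(d+u)}{d^2+v}-1=\frac{ud-v}{d^2+v}\ .
\]
The first expression for $R$ shows that $R\geq-1$. The number $m=(\sqrt{u^2v+v^2}-v)/(2v)$ is positive and satisfies $4m(m+1)v=u^2$, so
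\[
(m-R)(d^2+v)=md^2-ud+(m+1)v=\Big(\sqrt m\,d-\sqrt{(m+1)v}\Big)^2\geq0\ .
\]
Thus $-1\leq R\leq m$, which proves \eqref{eq:Orth}. As $|\beta_j^*|\to\infty$, we have $d\to\infty$ while $u$ and $v$ stay fixed, so $R\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:General}]
On vectors supported on $\M$ and close to $\hb$, the penalty is the linear function $\lambda\mathbf{s}^T\bb_\M$. Setting the gradient in these coordinates to zero gives
\begin{equation}
\hat{\bb}_{\lambda,\M}=\hat{\bb}^{\M}_{OLS}-n\lambda\tilde{\mathbf{s}}\ .
\label{eq:Active}
\end{equation}
By \eqref{eq:Model}, $\hat{\bb}^{\M}_{OLS}-\bb^*_\M$ does not depend on $\beta^*_j$, so neither does $\hb-\bb^*$. Therefore $\mathbf{b}=\hb/|\beta_j^*|\to s_j\mathbf{e}_j$, where $\mathbf{e}_j$ is the $j$th coordinate vector. Lemma~\ref{lem:Lasso} and $\|\X\mathbf{e}_j\|_2^2=n$ now yield
\[
\ha\hb-\hb=n\lambda\,\frac{\|\mathbf{b}\|_1}{\|\X\mathbf{b}\|_2^2}\,\mathbf{b}\longrightarrow\lambda s_j\mathbf{e}_j\ .
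\]
By \eqref{eq:Active}, $\hat\beta_{\lambda,j}-\hat\beta^{\M}_{OLS,j}=-n\lambda\tilde s_j$. Adding this to the $j$th coordinate of the last display gives the limit $G_j$. The final comparison in the theorem reads $\lambda|s_j-n\tilde s_j|<\lambda|n\tilde s_j|$. It fails if $\tilde s_j=0$, and otherwise dividing by $\lambda|n\tilde s_j|$ gives the stated condition.
\end{proof}

\end{document}
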